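\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}

\title{Extrapolating Nearest Neighbor Distances for Open Set Classification -- The Exact Minimax Risk without Extreme Value Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many open set classifiers reject a point that is too far from the training data. Their false alarm rate is determined by the distribution of the nearest neighbor distance, which changes as the training set grows. Extreme value models extrapolate this distribution under regularity conditions that may fail. We determine how far it can be extrapolated without them. From $n$ independent observations of an arbitrary distribution on a separable normed space, we forecast the false alarm rates of all thresholds at a future sample size $N$, with additive error in the rates and a tolerance factor $c\ge1$ in the distances. Let $\tau_c$ be the largest number of points of the unit ball that are more than $c$ apart. We prove that, if $N/n\to\infty$ and $(n/N)\log^+(n/\tau_c)\to b$, the minimax risk converges to the error of best uniform approximation of $e^{-u^2}$ by entire functions of exponential type $2\sqrt b$. For the Euclidean distance this gives a phase transition at $c=\sqrt2$. Above it, one can extrapolate to any $N=o(n\log n)$ in every dimension. Below it, no forecast asymptotically beats the constant $1/2$ once the dimension exceeds a multiple of $\log n$. For fixed $k$ and distributions without ties, we also extrapolate the error of any $k$-nearest neighbor rule to $N=o\{n\log(n/\tau_1)\}$.
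\end{abstract}

\section{Introduction}

A classifier that stays in use for a long time will meet objects from classes on which it was never trained. A natural defense is to mark a point as unknown if it lies far from the training set. \citet{vignotto} base two open set classifiers on this idea. Their GEV classifier (GEVC) thresholds the distance to the nearest training point, and their GPD classifier (GPDC) thresholds two functions of the smallest distances. Both are designed for life-long learning, in which the training set keeps growing. The false alarm rate of a threshold, that is, the probability of rejecting a point from a known class, therefore changes over time. To plan the life of such a classifier one would like to know now what this rate will be later, and how much more data a desired rate will require.

This is an extrapolation problem for extremes. The nearest neighbor distance is a minimum over a block whose length is the sample size, and we want to pass from the observed length $n$ to a much larger length $N$. Extreme value theory gives an answer if the mass of a small ball behaves like a power of its radius. But this behavior is needed at radii smaller than the observed ones, and it fails for simple distributions \citep{delamo}. For a single test point, some condition of this kind is unavoidable: an atom of mass $(nN)^{-1/2}$ next to the point is typically absent now and present later.

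The false alarm rate, however, is an average over test points. We show that this average can be extrapolated without any condition on the distribution, and we find the exact limit of such extrapolation. Observations are independent and identically distributed throughout, and errors in probabilities are additive. We allow distances to be forecast up to a factor $c\ge1$, where $c=1$ means no tolerance. Our results are the following.
\begin{itemize}
\item In a separable normed space, the geometry enters only through a packing number $\tau_c$ of the unit ball. As $N/n\to\infty$, the minimax risk follows one universal curve $\rho$, evaluated at $(n/N)\log^+(n/\tau_c)$. In particular, consistent forecasts exist if and only if $N=o\{n\log^+(n/\tau_c)\}$.
\item For the Euclidean distance, every fixed $c>\sqrt2$ gives the range $N=o(n\log n)$, uniformly in the dimension. The same holds for $c=2$ in all separable metric spaces. Neither of the constants $\sqrt2$ and $2$ can be lowered.
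\item For fixed $k$, and distributions without ties on a separable normed space, the error of any rule based on $k$ nearest neighbors can be forecast for $N=o\{n\log(n/\tau_1)\}$. This covers the GPDC and the learning curve of the usual $k$-nearest neighbor classifier.
\end{itemize}

Two ideas drive the proofs. The first concerns hubs, that is, points that are close to many mutually distant points. Hubs make the false alarm rate unpredictable, and we remove their effect with a small pilot sample used at the enlarged radius. The second is that, as a function of the square root of its mean, a Poisson distribution damps the frequency $\sigma$ by the factor $e^{-\sigma^2/8}$. We prove this in both directions with the same exponent, so that our upper and lower bounds meet.

Section \ref{sec_rel} reviews earlier work, and Section \ref{sec_set} states the problem and the main theorem. Section \ref{sec_approx} contains the analytic tools. We construct the forecast in Section \ref{sec_upper} and show in Section \ref{sec_lower} that it cannot be improved. Section \ref{sec_knn} treats rules with several neighbors, and Section \ref{sec_app} works out the consequences for common distances.

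\section{Related Work}
\label{sec_rel}

For discrete data, the false alarm rate is the missing mass, and extrapolation in the sample size is the unseen species problem of \citet{good} and \citet{efron}. \citet{orlitsky} proved that the number of new species can be predicted up to sample sizes of order $n\log n$ and no further. The same logarithmic gain appears in support size estimation \citep{valiant,wuyang}. For a fixed ratio $N/n$, \citet{polyanskiy} determined the minimax rate of the unseen species problem up to logarithmic factors, using duality and complex analysis. \citet{eriksson} considers observations that are sets of species. These works treat discrete species and, to our knowledge, none of them identifies the limiting risk when $N$ is of order $n\log n$.

From this literature we take linear estimators in the occupancy counts, Poissonization, size biasing and the comparison of two Poisson mixtures. Obtaining priors from a best approximation problem goes back to \citet{lepski}, and \citet{cai} derived an exact minimax constant in this way in a Gaussian model.

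The missing mass in metric spaces was studied by \citet{berend}. The work closest to ours on the geometric side is \citet{maurer}, who estimates it at the current sample size. He shows that a single hub can prevent it from concentrating, and bounds its fluctuations by a local packing number that corresponds to our $\tau_1$. Our lower bounds use many copies of such a hub configuration. Further results for the current sample size are given by \citet{chatterjee}, \citet{feldman} and \citet{nakul}. The first of these papers points out that its stability argument does not extend to Good--Toulmin extrapolation. Hubs are also a well-documented feature of real high-dimensional data \citep{radovanovic}.

Expansions of the learning curve of the $k$-nearest neighbor classifier are available under smoothness assumptions \citep{snapp}. Section \ref{sec_knn} uses no smoothness. Its geometric ingredient is the classical bound on the number of points that share a nearest neighbor \citep[cf.,][]{stone}.

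\section{Extrapolation of Extreme Distances}
\label{sec_set}

\subsection{General setting}

Let $(\X,d)$ be a separable metric space with closed balls $B(x,r)$. We merge all known classes into one Borel distribution $\mu$, and let $X_1,X_2,\dots$ be independent draws from $\mu$. Put
$$D_N(x)=\min_{i\le N}d(x,X_i),\qquad M_N(r)=\mu\{x:D_N(x)>r\},\quad r\ge0 .$$
Thus $M_N(r)$ is the false alarm rate of the GEVC with threshold $r$, given its first $N$ training points.

Let $n\le N$. A \emph{forecast} is a right-continuous function $\widehat F:[0,\infty)\to[0,1]$ that depends measurably on $X_1,\dots,X_n$. For $c\ge1$, its loss $\ell_c(\widehat F,M_N)$ is the smallest $\ell\ge0$ such that
\begin{equation}\label{loss}
M_N(cr)-\ell\le \widehat F(r)\le M_N(r)+\ell\qquad\text{for all }r\ge0 .
\end{equation}
For $c=1$ this is the Kolmogorov distance. The minimax risk is
$$R_c(\X,n,N)=\inf_{\widehat F}\,\sup_\mu\, E\,\ell_c(\widehat F,M_N).$$
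It is at most $1/2$, as the constant forecast $1/2$ shows.

Let $\tau_c(\X)\in\{1,2,\dots,\infty\}$ be the supremum, over all balls $B(y,r)$, of the number of points in the ball whose pairwise distances exceed $cr$. In a normed space it suffices to consider the unit ball, and $\tau_1$ is the strict kissing number.

For $\sigma\ge0$, let $\B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. We write $\|g\|_\infty$ for the supremum of $|g|$ on $\R$. Every $g\in\B_\sigma$ satisfies \citep[Chapters 6 and 11]{boas}
\begin{equation}\label{bern}
|g(x+iy)|\le\|g\|_\infty e^{\sigma|y|},\qquad \|g'\|_\infty\le\sigma\|g\|_\infty .
\end{equation}
We define
$$\rho(b)=\inf_{g\in\B_{2\sqrt b}}\ \sup_{u\in\R}\big|e^{-u^2}-g(u)\big|,\quad 0\le b<\infty,\qquad \rho(\infty)=0 .$$

\subsection{The minimax risk}

\begin{theorem}\label{main}
Consider a sequence of problems $(\X,c,n,N)$, where $\X\ne\{0\}$ is a separable normed space and $c\ge1$. All four entries may vary along the sequence. If
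\begin{equation}\label{regime}
\frac Nn\to\infty,\qquad \frac nN\log^+\frac{n}{\tau_c(\X)}\to b\in[0,\infty],
\end{equation}
where $\log^+x=\log\max(x,1)$, then
$$R_c(\X,n,N)\to\rho(b).$$
\end{theorem}

The upper bound is proved in Section \ref{sec_upper} and the lower bound in Section \ref{sec_lower}. The next lemma describes the limit. It shows in particular that the risk vanishes only for $b=\infty$.

\begin{lemma}\label{lem_rho}
The function $\rho$ is non-increasing and continuous on $[0,\infty]$, with $\rho(0)=1/2$, and
$$\tfrac14e^{-(\sqrt b+1)^2}\le\rho(b)\le e^{-b}.$$
\end{lemma}

\begin{proof}
Put $\sigma=2\sqrt b$. The function $e^{-u^2}$ is the characteristic function of a centered normal variable with variance $2$. Restricting the corresponding integral to $[-\sigma,\sigma]$ gives an element of $\B_\sigma$ with error at most $e^{-\sigma^2/4}=e^{-b}$.

For the lower bound, let $f(u)=(1-\cos u)/(\pi u^2)$, the probability density with characteristic function $(1-|v|)_+$. For $g\in\B_\sigma$, the entire function $g(z)f(z)e^{i(\sigma+1)z}$ is $O(|z|^{-2})$ in the upper half-plane, so its integral over $\R$ vanishes. Hence
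$$\rho(b)\ge\int e^{-u^2}f(u)\cos\{(\sigma+1)u\}\,du=\frac1{2\sqrt\pi}\int_{-1}^1(1-|v|)e^{-(\sigma+1+v)^2/4}dv\ge\tfrac14e^{-(\sigma+2)^2/4}.$$

Monotonicity is clear. The map $g\mapsto g(\theta\,\cdot)$ takes $\B_\sigma$ onto $\B_{\theta\sigma}$, and $e^{-\theta^2u^2}\to e^{-u^2}$ uniformly as $\theta\to1$. This gives continuity on $(0,\infty)$. The constant $1/2$ shows that $\rho\le1/2$. Finally, if $g\in\B_\sigma$ has error $a\le1$, then $\|g\|_\infty\le 2$, and \eqref{bern} gives $1-e^{-u^2}\le2a+2\sigma u$ for all $u>0$. Letting $\sigma\to0$ and then $u\to\infty$, we get $\rho(0+)=\rho(0)=1/2$.
\end{proof}

\section{Poisson Mixtures and Functions of Exponential Type}
\label{sec_approx}

The number of training points in a small ball is approximately Poisson, with probabilities $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$. A sample that is $s$ times larger misses the ball with probability about $e^{-s\lambda}$. We must therefore average $e^{-s\lambda}$ over an unknown mixing distribution of $\lambda$. The following lemma identifies the functions of $\lambda$ for which such averages can be estimated.

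\begin{lemma}\label{lem_poi}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] For every even $g\in\B_\sigma$ there is a real sequence $h$ such that
$$\sum_{j\ge0}h(j)P_\lambda(j)=g(\sqrt\lambda),\quad\lambda\ge0,\qquad |h(j)|\le3\|g\|_\infty\sqrt{j+1}\,e^{\sigma^2/8}.$$
\item[(ii)] For every $j\ge0$, the function $u\mapsto P_{u^2}(j)$ is within $3e^{-\sigma^2/8}$ of an element of $\B_\sigma$, uniformly on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $g$ is even, $e^\lambda g(\sqrt\lambda)$ is an entire function of $\lambda$. Let $h(j)$ be its $j$th derivative at zero. The identity is then its Taylor expansion, and $h(0)=g(0)$. Let $j\ge1$ and $|\lambda|=j$, and write $\sqrt\lambda=x+iy$. Then $\operatorname{Re}\lambda=j-2y^2$, so that by \eqref{bern}
$$|e^\lambda g(\sqrt\lambda)|\le\|g\|_\infty e^{j-2y^2+\sigma|y|}\le\|g\|_\infty e^{j+\sigma^2/8}.$$
The claim follows from Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$.

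(ii) The entire function $f(z)=e^{-z^2}z^{2j}/j!$ satisfies $|f(x+iy)|=e^{2y^2}P_{x^2+y^2}(j)$. Moreover,
$$\int_\R P_{x^2+y^2}(j)\,dx\le2+\int_\R|x|P_{x^2+y^2}(j)\,dx\le2+\int_0^\infty P_\lambda(j)\,d\lambda=3 .$$
In $\hat f(v)=\int f(u)e^{-ivu}du$ we move the line of integration to $y=-v/4$, and obtain $|\hat f(v)|\le3e^{-v^2/8}$. Restricting the Fourier inversion integral to $[-\sigma,\sigma]$ gives an element of $\B_\sigma$. Its error is at most $(3/2\pi)\int_{|v|>\sigma}e^{-v^2/8}dv\le3e^{-\sigma^2/8}$.
\end{proof}

Part (i) will provide the weights of our forecast. Part (ii) yields two mixing distributions that are hard to tell apart. For distributions on the integers we write $H^2(Q,Q')=\sum_j\{\sqrt{Q(j)}-\sqrt{Q'(j)}\}^2$.

\begin{lemma}\label{lem_prior}
Let $0<b_1<b_2<\infty$. For all large $s$ there are probability measures $\pi_+$ and $\pi_-$ on $[e^{-s^2},s^4]$ such that $Q_\pm=\int P_\lambda\,\pi_\pm(d\lambda)$ and $\theta_\pm=\int e^{-s\lambda}\pi_\pm(d\lambda)$ satisfy
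$$H^2(Q_+,Q_-)\le e^{-b_1s},\qquad\liminf_{s\to\infty}\,(\theta_+-\theta_-)\ge2\rho(b_2).$$
\end{lemma}

\begin{proof}
Fix $\sigma\in(2\sqrt{b_1},2\sqrt{b_2})$ and put $\delta=2\sqrt{b_2}-\sigma$. In $C_0(\R)$, the distance from $e^{-u^2}$ to the subspace $\B_{\sigma+\delta}\cap C_0(\R)$ is at least $\rho(b_2)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\zeta$ of total variation at most one that annihilates this subspace and has $\int e^{-u^2}d\zeta\ge\rho(b_2)$.

We first localize $\zeta$. Let $l=\lceil s^2\rceil$ and
$$\chi_s(u)=\left\{\frac{\sin(\delta u/l)}{\delta u/l}\right\}^l .$$
This function belongs to $\B_\delta\cap C_0(\R)$, so $\chi_s\zeta$ annihilates all of $\B_\sigma$, including the constants. Furthermore, $|\chi_s|\le1$, $\chi_s\to1$ pointwise, and $|\chi_s(u)|\le e^{-s^2}$ for $|u|\ge el/\delta$.

Let $\zeta_s$ be the image of $\chi_s\zeta$ under the map that sends $u$ to the point of $I=[e^{-s^2},s^4/20]$ closest to $u^2/s$. It has total mass zero and total variation at most one. Hence $2\zeta_s=\tilde\pi_+-\tilde\pi_-$ for two probability measures on $I$. For large $s$, the inequality $u^2/s>s^4/20$ implies $|u|\ge el/\delta$. Every $s$-Lipschitz function $f:[0,\infty)\to[0,1]$ therefore satisfies
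$$\left|\int f\,d\zeta_s-\int f(u^2/s)\chi_s(u)\,\zeta(du)\right|\le2se^{-s^2}.$$
With $f(\lambda)=e^{-s\lambda}$, dominated convergence gives $\int e^{-s\lambda}d\zeta_s\to\int e^{-u^2}d\zeta\ge\rho(b_2)$. With $f(\lambda)=P_\lambda(j)$, Lemma \ref{lem_poi}(ii) for the type $\sigma\sqrt s$ gives, for large $s$,
$$\sup_j\left|\int P_\lambda(j)\,\zeta_s(d\lambda)\right|\le4e^{-\sigma^2s/8}.$$

Now let $\pi_\pm=(1-1/s)\tilde\pi_\pm+U/s$, where $U$ is uniform on $\{1,\dots,\lfloor s^4\rfloor\}$. The claim on $\theta_\pm$ follows. Since $P_1(0)=1/e$ and $P_j(j)\ge1/(e\sqrt j)$, we have $Q_\pm(j)\ge s^{-7}/3$ for $j\le s^4$. Consequently,
$$H^2(Q_+,Q_-)\le\sum_{j\le s^4}\frac{\{Q_+(j)-Q_-(j)\}^2}{Q_+(j)}+2\sum_{j>s^4}P_{s^4/20}(j)=O\big(s^{11}e^{-\sigma^2s/4}\big)+O\big(e^{-s^4/2}\big).$$
This proves the lemma, because $\sigma^2/4>b_1$.
\end{proof}

\section{Forecasting the GEV Classifier}
\label{sec_upper}

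In this section $\X$ is any separable metric space. Replacing it by the support of $\mu$, we work with $\tau=\tau_c(\operatorname{supp}\mu)\le\tau_c(\X)$, which we may assume to be finite. We abbreviate $\mu_r(x)=\mu\{B(x,r)\}$.

\subsection{Removing the hubs}

The weights in Lemma \ref{lem_poi}(i) are large. They are useful only if no single training point affects a large fraction of the test points. To arrange this, we set aside $X_1,\dots,X_m$ as a \emph{pilot sample}, and at radius $r$ we retain only the test points in
$$A_r=\{x:D_m(x)>cr\}.$$
The discarded points are accepted at the threshold $cr$ at all later times, so the loss \eqref{loss} allows us to ignore them. Define
$$q(x)=\mu\{y:d(x,y)<D_m(x)\},\qquad\kappa=\int q\,d\mu,\qquad w(y)=\sup_{r\ge0}\mu\{A_r\cap B(y,r)\}.$$
The quantity $w(y)$ bounds the effect of a training point at $y$, at all radii. If $x\in A_r\cap B(y,r)$, then $d(x,y)<D_m(x)$. Therefore
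\begin{equation}\label{basic}
\mu_r(x)\le q(x)\ \text{ for }x\in A_r,\qquad\int w\,d\mu\le\kappa .
\end{equation}

\begin{lemma}\label{lem_pilot}
For all $x,y\in\X$ and $u\ge0$,
$$P\{q(x)>u\}\le e^{-mu},\qquad E\,e^{mw(y)/2}\le2^{\tau+1}m .$$
In particular, $E\kappa\le1/m$.
\end{lemma}

\begin{proof}
For $u<1$, let $r$ be the smallest radius with $\mu_r(x)\ge u$. If a pilot point falls in $B(x,r)$, then $q(x)\le u$. This proves the first bound.

Next fix $y$ and $r$. Let $I_i$ indicate that $X_i\in B(y,r)$ and that $d(X_i,X_l)>cr$ for all $l<i$. By the definition of $\tau$, we have $I_1+\dots+I_m\le\tau$. The conditional mean $a_i$ of $I_i$ given the past is at least $\mu\{A_r\cap B(y,r)\}$. Since $(1-a/2)e^{a/2}\le1$, the products of the factors $2^{-I_i}e^{a_i/2}$ form a supermartingale. Hence
$$E\exp\big[m\,\mu\{A_r\cap B(y,r)\}/2\big]\le2^\tau .$$
For $l=0,\dots,m-1$, let $r_l$ be the smallest radius with $\mu_{r_l}(y)\ge l/m$, and let $r_m=\infty$. If $r_l\le r<r_{l+1}$, then $A_r\subset A_{r_l}$ and $\mu\{B(y,r)\setminus B(y,r_l)\}\le1/m$. Thus $w(y)\le1/m+\max_{l<m}\mu\{A_{r_l}\cap B(y,r_l)\}$, and summing the last display over these $m$ radii gives the second bound.
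\end{proof}

Let $Y_1,\dots,Y_\nu$ be a sample from $\mu$ that is independent of the pilot sample, and let $K(x,r)$ be the number of its points in $B(x,r)$. Put
$$V_j(r)=\mu\{x\in A_r:K(x,r)\le j\},\qquad\bar V_j(r)=E\{V_j(r)\mid X_1,\dots,X_m\}.$$
Note that $V_j$ is the survival function, under $\mu$, of the minimum of $D_m(x)/c$ and the distance from $x$ to its $(j+1)$th nearest neighbor among the $Y_i$.

\begin{lemma}\label{lem_conc}
Suppose that $\nu\ge m$ and $\beta=(2\tau+10\log m)/m\le1$. There is an absolute constant $C$ such that, for every $j\ge0$,
$$E\sup_{r\ge0}|V_j(r)-\bar V_j(r)|\le C\sqrt{\frac\nu m\,\beta\log\frac2\beta}\,.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem_pilot}, $P\{w(Y_i)>\beta\}\le2m^{-4}$. Modify $K$ so that it counts only points with $w(Y_i)\le\beta$. This changes the left-hand side by at most $2\min(1,2\nu m^{-4})\le3\sqrt{\nu\beta/m}$, so it suffices to treat the modified functions.

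Condition on the pilot sample and fix $r$. Deleting $Y_i$ increases $V_j(r)$ by an amount between $0$ and $w(Y_i)1\{w(Y_i)\le\beta\}$, and the value after deletion does not depend on $Y_i$. The increments of the Doob martingale of $V_j(r)$ are therefore bounded by $\beta$. By \eqref{basic}, their conditional variances are at most $\beta\kappa$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$E\big[e^{\theta\{V_j(r)-\bar V_j(r)\}}\mid X_1,\dots,X_m\big]\le e^{\theta^2\nu\beta\kappa},\qquad|\theta|\le1/\beta .$$
The same bound holds for left limits in $r$.

Both $V_j$ and $\bar V_j$ are survival functions. Take the quantiles of $\bar V_j$ at the multiples of $\beta$ in $[0,1)$. As in the proof of the Glivenko--Cantelli theorem, the supremum over $r$ exceeds the largest deviation at these quantiles and their left limits by at most $\beta$. There are $O(1/\beta)$ such deviations. The conditional mean of the supremum is thus at most $\beta+C\theta^{-1}\log(2/\beta)+\theta\nu\beta\kappa$ for every $0<\theta\le1/\beta$. Optimizing over $\theta$ bounds it by a constant times
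$$\sqrt{\nu\beta\kappa\log(2/\beta)}+\beta\log(2/\beta).$$
We conclude with $E\kappa\le1/m$ and $\beta\log(2/\beta)\le1$.
\end{proof}

\subsection{The forecasting algorithm}

Fix $b>0$ and $\varepsilon\in(0,1)$. Choose $g\in\B_{2\sqrt b}$ within $\rho(b)+\varepsilon/2$ of $e^{-u^2}$. After symmetrization $g$ is even, and $\|g\|_\infty\le2$. Choose $\eta\in(0,1/6]$ with $(b+\eta)/(1-2\eta)^2\le b+\varepsilon$, and then $C_1$ such that
\begin{equation}\label{trunc}
6e^{bs/2}\sum_{j>C_1s}\sqrt{j+1}\,(1-\eta/2)^j\le\varepsilon/2\qquad\text{for all }s\ge1 .
\end{equation}
For $n<2/\eta$ we return $1/2$. Otherwise we proceed as follows.
\begin{enumerate}
\item Put $m=\lfloor\eta n\rfloor$. Split the data into the pilot sample $X_1,\dots,X_m$, a test sample of size $m$ and a counting sample of size $n'=n-2m$.
\item Put $s=(N-m)/n'$ and $J=\lceil C_1s\rceil$. Let $h(j)$ be the $j$th derivative of $e^\lambda g(\sqrt{s\lambda})$ at $\lambda=0$.
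\item Compute the fraction $\widehat p_j(r)$ of test points that have no pilot point within distance $cr$ and exactly $j$ counting points within distance $r$.
\item Return $\widehat F(r)=\sum_{j=0}^Jh(j)\,\widehat p_j(r)$, clipped to $[0,1]$.
\end{enumerate}
The algorithm uses the data only through their pairwise distances. It needs neither the dimension nor the packing number, and so it adapts to the geometry of the support.

\begin{theorem}\label{upper}
There is a constant $C$, depending only on $b$ and $\varepsilon$, such that for every distribution $\mu$ on a separable metric space, every $c\ge1$ and all $N\ge n$,
$$E\,\ell_c(\widehat F,M_N)\le\rho(b)+\varepsilon+C\left\{\frac{\tau_c(\operatorname{supp}\mu)}{n}\,e^{(b+\varepsilon)N/n}\right\}^{1/3}.$$
\end{theorem}

\begin{proof}
Write $t=N/n$, and let $C$ denote constants that depend only on $b$ and $\varepsilon$. The loss is at most one, so we may assume that $\tau/n$ is smaller than a constant of our choice. Since $\tau\ge1$, we may then assume that $n\ge2/\eta$, so that $m\ge\eta n/2$, and that the number $\beta$ of Lemma \ref{lem_conc} satisfies $\beta\le C(\tau/n)^{1-\eta}\le1$. Thus
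$$\Delta=\sqrt{\beta\log(2/\beta)}\quad\text{satisfies}\quad m^{-1/2}\le\Delta\le C(\tau/n)^{(1-2\eta)/2}.$$
We have $1\le s\le t/(1-2\eta)$. Lemma \ref{lem_poi}(i), applied to $g(\sqrt s\,\cdot)\in\B_{2\sqrt{bs}}$, gives $|h(j)|\le6\sqrt{j+1}\,e^{bs/2}$. Put $h^*=6\sqrt{J+1}\,e^{bs/2}$.

We compare the forecast with
$$V^*(r)=\mu\{x\in A_r:d(x,X_i)>r\text{ for }m<i\le N\}.$$
Since $M_N(cr)\le V^*(r)\le M_N(r)$, the loss is at most $\sup_r|\widehat F(r)-V^*(r)|$. Clipping does not increase this distance. We pass from the unclipped forecast to $V^*$ in five steps. The cost of a step is the expected supremum over $r$ of the change.

\emph{Step 1.} Take the counting sample as $Y_1,\dots,Y_{n'}$. Then $\widehat p_0+\dots+\widehat p_j$ is the empirical version of the survival function $V_j$, computed from $m$ independent test points. Its expected uniform distance from $V_j$ is at most $C/\sqrt m$, by the Dvoretzky--Kiefer--Wolfowitz inequality. By Lemma \ref{lem_conc}, we may therefore replace the forecast by its conditional mean given the pilot sample,
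$$\int_{A_r}\sum_{j\le J}h(j)\,P\big[\operatorname{Bin}\{n',\mu_r(x)\}=j\big]\,\mu(dx),$$
at a cost of at most $C(J+1)h^*\Delta$.

\emph{Step 2.} The total variation distance between $\operatorname{Bin}(\nu,v)$ and the Poisson distribution with mean $\nu v$ is at most $v$ \citep{barbour}. By \eqref{basic}, replacing the binomial probabilities by $P_{n'\mu_r(x)}(j)$ costs at most $2h^*E\kappa\le2h^*/m$.

\emph{Step 3.} We extend the sum to all $j\ge0$. The function $\sqrt{j+1}\,1\{j>J\}$ is non-decreasing in $j$. By \eqref{basic}, the change is therefore bounded for all $r$ by
$$6e^{bs/2}\int\sum_{j>J}\sqrt{j+1}\,P_{n'q(x)}(j)\,\mu(dx).$$
By Lemma \ref{lem_pilot}, the expectation can only increase if $q(x)$ is replaced by an exponential variable with rate $m$. The resulting Poisson mixture is geometric with ratio $n'/(n'+m)\le1-\eta/2$. By \eqref{trunc}, the cost is at most $\varepsilon/2$.

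\emph{Step 4.} We have now reached $\int_{A_r}g\big(\sqrt{(N-m)\mu_r(x)}\big)\,\mu(dx)$. Replacing the integrand by $e^{-(N-m)\mu_r(x)}$ costs at most $\rho(b)+\varepsilon/2$. Replacing this in turn by $\{1-\mu_r(x)\}^{N-m}$ costs at most $1/m$, as in Step 2.

\emph{Step 5.} The result is the conditional mean of $V^*(r)$ given the pilot sample. Lemma \ref{lem_conc}, with $j=0$ and the sample $X_{m+1},\dots,X_N$, bounds the cost of passing to $V^*$ by $C\sqrt t\,\Delta$.

The total cost is at most $\rho(b)+\varepsilon+Ct^{3/2}e^{bs/2}\Delta$. By the choice of $\eta$,
$$t^{3/2}e^{bs/2}\Delta\le C\exp\left\{\frac{(b+\eta)t}{2(1-2\eta)}\right\}\left(\frac\tau n\right)^{(1-2\eta)/2}\le C\left\{\frac\tau n\,e^{(b+\varepsilon)t}\right\}^{(1-2\eta)/2}.$$
If the expression in the last braces exceeds one, the theorem is trivial. Otherwise it follows from $(1-2\eta)/2\ge1/3$.
\end{proof}

This yields the upper bound in Theorem \ref{main}. If $b=0$ in \eqref{regime}, we use the constant forecast. If $b>0$, we run the algorithm with parameters $b'$ and $\varepsilon$ such that $b'+\varepsilon<b$. The last term in Theorem \ref{upper} then tends to zero, so the upper limit of the risk is at most $\rho(b')+\varepsilon$. It remains to let $\varepsilon\to0$ and $b'\uparrow b$, using Lemma \ref{lem_rho}.

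\section{Limitations of Any Forecast}
\label{sec_lower}

We now return to normed spaces. A \emph{star} consists of a point, its hub, and of finitely many points, its leaves, which lie within distance one of the hub and are more than $c$ apart from each other. A star can have any finite number of leaves up to $\tau_c(\X)$. Once its hub is in the training set, the whole star is accepted at the threshold $1$. Before that, every unobserved leaf of an isolated star is rejected even at the threshold $c$.

\begin{theorem}\label{lower}
Under the assumptions of Theorem \ref{main}, $\liminf R_c(\X,n,N)\ge\rho(b)$. This remains true if \eqref{loss} is required only at $r=1$ and, for finite-dimensional spaces, if in addition $\mu$ is required to have a density.
\end{theorem}

\begin{proof}
We may assume that $b<\infty$. Fix $b<b_0<b_1<b_2$ and put
$$\tau=\min\{\tau_c(\X),n\},\qquad s=\frac1{b_0}\log\frac N\tau,\qquad n_1=\frac Ns .$$
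By \eqref{regime}, $s\to\infty$ and $n/n_1\to b/b_0<1$. Moreover, $n_1=\tau e^{b_0s}/s$ grows faster than every power of $s$. Let $\pi_\pm$, $Q_\pm$ and $\theta_\pm$ be given by Lemma \ref{lem_prior}, and write $H^2=H^2(Q_+,Q_-)$.

\emph{The two priors.} Place $G$ translates of a star at mutual distances larger than $c$. The hubs receive independent random weights $\lambda_1,\dots,\lambda_G$, and the leaves of each star share a total weight $\omega$ equally. We distinguish two cases.
\begin{enumerate}
\item[(A)] If $\tau\ge s^7$, each star has $\tau$ leaves, $G=\lceil sN/\tau\rceil$, $\omega=n_1/G$ and $\lambda_i\sim\pi_\pm$. Note that $\omega\ge\tau/(2s^2)\ge s^5/2$.
\item[(B)] If $\tau<s^7$, there are no leaves and $\omega=0$. We take $G$ so large that $\gamma=n_1/G\le e^{-s^2}/2$. The distribution of $\lambda_i$ is $\gamma\lambda^{-1}\pi_\pm(d\lambda)$ on $(0,\infty)$, and its remaining mass, which is at least $1/2$, is placed at zero.
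\end{enumerate}
Let $W=\sum_i(\lambda_i+\omega)$, and let $\mu$ be obtained by dividing all weights by $W$. In case (A), $1\le W/n_1\le1+2/s$. In case (B), $W/n_1$ has mean one and variance at most $s^4/n_1$. Under both priors we thus have
\begin{equation}\label{W}
E_\pm|W/n_1-1|\to0 .
\end{equation}
On the negligible event $W=0$, we let $\mu$ be the point mass at the first hub.

\emph{The data do not distinguish the priors.} Suppose first that each hub and leaf is observed an independent Poisson number of times, with mean equal to its weight. The leaf counts are independent of the hub counts and have the same distribution under both priors. We use that $H^2$ is subadditive over products. In case (A), the hub counts are independent with distribution $Q_\pm$, so the squared Hellinger distance between the two experiments is at most
$$GH^2\le2se^{(b_0-b_1)s}\to0 .$$
In case (B), a hub count equals $j\ge1$ with probability $\gamma Q_\pm(j-1)/j$. These values contribute at most $\gamma H^2$ to the squared Hellinger distance for one hub. The two probabilities of the value zero are at least $1/2$ and differ by at most $\gamma\sum_j|Q_+(j)-Q_-(j)|\le2\gamma H$. They contribute at most $2\gamma^2H^2\le\gamma H^2$. The total over all hubs is at most
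$$2G\gamma H^2=2n_1H^2\le2s^6e^{(b_0-b_1)s}\to0 .$$
The number of Poisson observations is at least $n$ with probability tending to one, by \eqref{W} and $\lim n/n_1<1$. Given the weights and this number, the observations in random order are independent draws from $\mu$. Keeping the first $n$ of them, we see that the total variation distance between the two distributions of $(X_1,\dots,X_n)$ tends to zero. Uniformly over all forecasts,
\begin{equation}\label{same}
E_+\widehat F(1)-E_-\widehat F(1)\to0 .
\end{equation}

\emph{The future false alarm rates differ.} Let $T$ be the total mass of the stars whose hub is not among $X_1,\dots,X_N$. Then $M_N(1)\le T$. In case (B), $M_N(c)=T$. In case (A), the hubs have total mass at most $s^4/\omega\le2/s$, and the observed leaves have total mass at most $N/(\tau G)\le1/s$. In both cases, therefore, $M_N(c)\ge T-3/s$. For $W>0$,
$$E(T\mid\lambda_1,\dots,\lambda_G)=\sum_{i=1}^G\frac{\lambda_i+\omega}W\left(1-\frac{\lambda_i}W\right)^N .$$
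Each power differs from $e^{-s\lambda_i}$ by at most $\min\{1,\,1/N+|\log(W/n_1)|\}$. With \eqref{W}, this gives
$$E_\pm T=\frac G{n_1}E_\pm\big\{(\lambda_1+\omega)e^{-s\lambda_1}\big\}+o(1)=\theta_\pm+o(1).$$
The last equality uses $\lambda_1/\omega\le2/s$ in case (A), and the factor $\gamma\lambda^{-1}$ in case (B).

Combining this with \eqref{same}, we obtain for every forecast
$$2\sup_\mu E\,\ell_c(\widehat F,M_N)\ge E_+\{M_N(c)-\widehat F(1)\}+E_-\{\widehat F(1)-M_N(1)\}\ge\theta_+-\theta_--o(1).$$
By Lemma \ref{lem_prior}, the lower limit of the risk is at least $\rho(b_2)$. We let $b_2\downarrow b$ and apply Lemma \ref{lem_rho}.

Only the radius $r=1$ was used. To obtain densities, shrink each star slightly, so that its leaves lie in the open unit ball around the hub and remain more than $c$ apart. Then add to every observation independent noise that is uniform on a sufficiently small ball. This cannot increase the total variation distance, and the bounds on $M_N(1)$ and $M_N(c)$ are unchanged.
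\end{proof}

This completes the proof of Theorem \ref{main}. If the packing number is much larger than $N$, even a bounded ratio $N/n>1$ is out of reach. A single star shows this, as in the example of \citet{maurer}.

\begin{proposition}\label{single}
In every separable normed space $\X$, and for all $N\ge n$,
$$R_c(\X,n,N)\ge\left(2^{-n/N}-\frac12\right)\left(1-\frac1N-\frac N{\tau_c(\X)}\right).$$
\end{proposition}

\begin{proof}
We may assume that $\tau_c(\X)>N$. Take a star with $\tau>N$ leaves of equal mass and a hub of mass $1-2^{-1/N}\le1/N$. The hub first appears between times $n+1$ and $N$ with probability $2^{-n/N}-1/2$, and then $M_N(1)=0$. It does not appear by time $N$ with probability $1/2$, and then $M_N(c)\ge1-1/N-N/\tau$. The first $n$ observations have the same conditional distribution on these two events. The two conditional expected losses thus add up to at least $1-1/N-N/\tau$. Weighting both by the smaller probability and taking the supremum over $\tau$ gives the claim.
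\end{proof}

\section{The GPD Classifier and Other Nearest Neighbor Rules}
\label{sec_knn}

We now allow labels and several neighbors. The observations $Z_i=(X_i,Y_i)$ are independent with distribution $\Pi$. The point $X_i$ has distribution $\mu$ on a separable normed space $\X$, and $Y_i$ is an arbitrary label. We say that $\mu$ has \emph{no ties} if $\mu\{y:d(x,y)=r\}=0$ for all $x\in\X$ and $r\ge0$. This holds for every density on $\R^p$.

Let $\varphi(z;z_1,\dots,z_k)\in[0,1]$ be a known measurable function that is symmetric in $z_1,\dots,z_k$. Symmetry is no restriction, because $\varphi$ can sort its arguments by distance. Let $\Phi_N$ be the integral over $z\sim\Pi$ of $\varphi$, evaluated at $z$ and at its $k$ nearest neighbors among $Z_1,\dots,Z_N$. One example is the misclassification rate of the $k$-nearest neighbor classifier. Another is the false alarm rate of the GPDC with $k-1$ exceedances and given thresholds.

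\begin{theorem}\label{knn}
For every $k\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C=C(k,\varepsilon)$ with the following property. For all $\X$, $\varphi$ and $N\ge n$ there is a statistic $\widehat\Phi$ of $Z_1,\dots,Z_n$ such that, whenever $\mu$ has no ties,
$$E|\widehat\Phi-\Phi_N|\le\varepsilon+e^{CN/n}\sqrt{\tau_1(\X)/n}.$$
\end{theorem}

\begin{proof}
Write $t=N/n$ and $\tau=\tau_1(\X)$. Constants depend only on $k$ and $\varepsilon$. Let $\eta=\varepsilon/(4k)$. We may assume that $n\ge2/\eta$, and we split the data as in Section \ref{sec_upper}, with $m=\lfloor\eta n\rfloor$. Put $\nu=N-m$ and $s=(\nu-k)/(n'-k)$. Then $n'-k\ge n/4$, $\nu\ge2k$ and $1\le s\le4t$.

Functions with compactly supported Fourier transform are dense in the Schwartz space. We can thus fix $\sigma$ and an even $g\in\B_\sigma$ with
\begin{equation}\label{L1}
2^{k+1}\int_0^\infty|g(u)-e^{-u^2}|\,u^{2k-1}du\le\varepsilon/4 .
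\end{equation}
Let $h$ be the sequence of Lemma \ref{lem_poi}(i) for $g(\sqrt s\,\cdot)$, so that $|h(j)|\le e^{Ct}\sqrt{j+1}$. Choose $J\le Ct$ such that
\begin{equation}\label{trunc2}
(4t)^k\sum_{j>J}|h(j)|(j+k)^k(1-\eta/2)^j\le\varepsilon/4 .
\end{equation}

For $z=(x,y)$ and a set $I$ of $k$ observations, let $r(x,I)$ be the largest distance from $x$ to a point of $I$, and put $\psi(z;I)=\varphi(z;I)\,1\{r(x,I)<D_m(x)\}$. If $I$ is part of the counting sample, let $K(x,I)$ be the number of other counting points in $B\{x,r(x,I)\}$. We define $\widehat\Phi$ as the average over the test sample of
$$S(z)=\binom\nu k\binom{n'}k^{-1}\sum_I\psi(z;I)\,h\{K(x,I)\}\,1\{K(x,I)\le J\},$$
where $I$ runs over the $k$-subsets of the counting sample. Only subsets of the $J+k$ nearest counting points contribute, so $|S|\le e^{Ct}$.

Let $\Psi$ be defined like $\Phi_N$, but with $\psi$ in place of $\varphi$ and with neighbors taken among $Z_{m+1},\dots,Z_N$. The two integrands differ only if a pilot point is one of the $k$ nearest neighbors in the full sample. Hence $E|\Psi-\Phi_N|\le km/N\le\varepsilon/4$.

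\emph{Conditional means.} Let $\Lambda$ be the image of the measure $\binom\nu k\psi\,d\Pi^{k+1}$ under the map $(z,I)\mapsto v=\mu[B\{x,r(x,I)\}]$. As there are no ties, $v$ has density $kv^{k-1}$ on $[0,1]$ under $\Pi^{k+1}$. The pilot sample misses the ball with probability $(1-v)^m$. Therefore
$$\Lambda(dv)\le\nu^kv^{k-1}dv,\qquad E\Lambda(dv)\le\nu^kv^{k-1}e^{-mv}dv .$$
Given the pilot sample, the means of $\widehat\Phi$ and $\Psi$ are
$$\int\sum_{j\le J}h(j)P\{\operatorname{Bin}(n'-k,v)=j\}\,\Lambda(dv)\qquad\text{and}\qquad\int(1-v)^{\nu-k}\Lambda(dv).$$
As in the proof of Theorem \ref{upper}, we replace the binomial probabilities in both expressions by Poisson ones. The expected cost is at most $e^{Ct}\int v\,E\Lambda(dv)$, which is at most $e^{Ct}/n$ after enlarging $C$. Next, since
$$\int_0^\infty P_{(n'-k)v}(j)\,\nu^kv^{k-1}e^{-mv}dv\le(4t)^k(j+k)^k(1-\eta/2)^j,$$
extending the sum to all $j$ costs at most $\varepsilon/4$, by \eqref{trunc2}. The two integrands are now $g\big(\sqrt{(\nu-k)v}\big)$ and $e^{-(\nu-k)v}$. By \eqref{L1}, their integrals differ by at most $\varepsilon/4$.

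\emph{Fluctuations.} Let $a(x')=\mu\{x:d(x,x')<D_m(x)\}$. Deleting a counting point at $x'$ from the sum that defines $S$ and from the counts $K$ changes $\int S\,d\Pi$ by at most $e^{Ct}a(x')$. Likewise, deleting one of $Z_{m+1},\dots,Z_N$ located at $x'$ changes $\Psi$ by at most $a(x')$. By the Efron--Stein inequality \citep[Theorem 3.1]{boucheron}, a variance is at most the sum of the expected squares of these changes. Adding the variance due to the test sample, we find that the conditional variances of $\widehat\Phi$ and $\Psi$ given the pilot sample are at most $e^{Ct}(n\int a^2d\mu+1/m)$. It remains to show that
$$E\int a^2d\mu\le(\tau+1)/m^2 .$$

The left-hand side is the probability that, for three further independent points $U,U',X'$, both $U$ and $U'$ are closer to $X'$ than to the pilot sample. Consider all $m+3$ points. If $d(U,U')<d(U,X')$, then $U'$ and $X'$ are the first and second neighbors of $U$, which has probability $1/\{(m+2)(m+1)\}$. The same holds with $U$ and $U'$ exchanged. In the remaining case, $X'$ is the nearest neighbor of both $U$ and $U'$.

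At most $\tau$ points can share a nearest neighbor. Indeed, suppose that $x_1$ and $x_2$ both have the nearest neighbor $0$, with $\|x_1\|\le\|x_2\|$, and put $e_i=x_i/\|x_i\|$. Then
$$\|x_2\|<\|x_1-x_2\|\le\|x_1\|\,\|e_1-e_2\|+\|x_2\|-\|x_1\|,$$
so that $\|e_1-e_2\|>1$. The remaining case thus occurs for at most $(m+3)(\tau-1)$ ordered triples. By exchangeability, its probability is at most $(\tau-1)/\{(m+2)(m+1)\}$. Adding the three cases completes the proof.
\end{proof}

For fixed $k$, letting $\varepsilon\to0$ slowly gives consistent forecasts whenever $N=o\{n\log(n/\tau_1)\}$. As $N/n\to\infty$, no larger range is possible for the class of all such rules in finite-dimensional spaces. This follows from Theorem \ref{lower} with $c=1$, since the GEVC with threshold one belongs to the class. We do not claim that the range is optimal for each individual $\varphi$.

\section{Application}
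\label{sec_app}

\subsection{The choice of the distance}

To apply Theorem \ref{main} we only need the packing number. The values in Table \ref{tab} are classical \citep[cf.,][]{rankin}, and we recall the short arguments.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Space & Tolerance & Packing number\\
\midrule
Any metric space & $c\ge2$ & $\tau_c=1$\\
$\R^p$, maximum norm & $1\le c<2$ & $\tau_c=2^p$\\
Any Hilbert space & $c>\sqrt2$ & $\tau_c\le c^2/(c^2-2)$\\
$\R^p$, Euclidean norm & $c=\sqrt2$ & $\tau_c=p+1$\\
$\R^p$, Euclidean norm & $1\le c<\sqrt2$ & $e^{p(2-c^2)^2/8}\le\tau_c\le3^p$\\
\bottomrule
\end{tabular}
\caption{Packing numbers of common spaces.}
\label{tab}
\end{table}

The first line is the triangle inequality. For the second, the cube $[-1,1]^p$ has $2^p$ vertices and is the union of $2^p$ cubes of diameter one. The third follows from $\sum_{i<j}\|x_i-x_j\|^2\le\tau^2$ for $\tau$ points in the unit ball. In the fourth, the points have negative pairwise inner products. At most $p+1$ vectors can have this property, and the regular simplex attains the bound. In the last line, the upper bound is a comparison of volumes. For the lower bound, the caps of radius $c$ around a maximal separated subset of the sphere cover it, and each has normalized area at most $e^{-p(1-c^2/2)^2/2}$ \citep[Lemma 2.2]{ball}.

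\begin{corollary}\label{euclid}
Let $\X=\R^p$ with the Euclidean norm, where $p$ may depend on $n$ in any way. Fix $c\ge1$ and let $N/n\to\infty$.
\begin{enumerate}
\item[(i)] If $c>\sqrt2$, the minimax risk tends to zero if and only if $N=o(n\log n)$. It tends to $\rho(b)$ if $(n\log n)/N\to b$.
\item[(ii)] If $c=\sqrt2$, it tends to zero if and only if $N=o\{n\log^+(n/p)\}$.
\item[(iii)] If $c<\sqrt2$, the conclusions of (i) hold when $p=o(\log n)$, whereas the risk tends to $1/2$ when $p\ge8(2-c^2)^{-2}\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Insert the values of Table \ref{tab} in Theorem \ref{main}, along subsequences on which the limit in \eqref{regime} exists, and use Lemma \ref{lem_rho}.
\end{proof}

For general distances the critical tolerance is $2$. By Theorem \ref{upper}, $c=2$ allows every $N=o(n\log n)$ in every separable metric space. For the maximum norm with $c<2$ and $p\ge\log_2n$, the risk tends to $1/2$ as soon as $N/n\to\infty$.

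\subsection{Setting a threshold in advance}

Fix a level $\alpha\in(0,1)$, let $\widehat r$ be the smallest radius with $\widehat F(\widehat r)\le\alpha$, and write $\ell=\ell_c(\widehat F,M_N)$. Since \eqref{loss} holds for all radii simultaneously,
$$M_N(c\,\widehat r)\le\alpha+\ell,\qquad M_N(r)>\alpha-\ell\quad\text{for all }r<\widehat r .$$
Thus the threshold $c\,\widehat r$, computed at time $n$, has a false alarm rate of at most $\alpha+\ell$ at time $N$. No threshold that is smaller by more than the factor $c$ achieves the rate $\alpha-\ell$. Theorem \ref{upper} bounds the mean of $\ell$.

\subsection{Species sampling}

Let $\X$ be a countably infinite set in which distinct points have distance two. Then $\tau_1=1$, and $M_N(1)$ is the total probability of the species not seen in $N$ draws. Theorem \ref{upper} applies to this space, and so does case (B) in the proof of Theorem \ref{lower}, which only needs separated points. If $N/n\to\infty$ and $(n\log n)/N\to b$, the minimax mean absolute error for predicting the future missing mass therefore converges to $\rho(b)$.

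\section{Conclusion}

The distribution of the nearest neighbor distance can be extrapolated without extreme value conditions. In a separable normed space, the sample size can grow by a factor of order $\log^+(n/\tau_c)$, and on this scale the limiting minimax risk is the approximation error $\rho$. Beyond that scale, a uniform guarantee requires assumptions on the distribution, such as those of an extreme value model. In high dimensions, hubs rule out forecasts of exact Euclidean distances, but any tolerance above $\sqrt2$ restores the full logarithmic range.

Our errors are additive, so the results are informative for a fixed false alarm level and not for levels that tend to zero quickly. We have not optimized the finite-sample constants or studied the algorithm numerically. For rules with several neighbors, the exact limiting risk and the case of growing $k$ remain open.

\begin{thebibliography}{99}

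\bibitem[Ball(1997)]{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Barbour and Hall(1984)]{barbour} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.

\bibitem[Berend and Kontorovich(2012)]{berend} D.~Berend and A.~Kontorovich. The missing mass problem. \emph{Statist. Probab. Lett.}, 82:1102--1110, 2012.

\bibitem[Boas(1954)]{boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Boucheron et~al.(2013)]{boucheron} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cai and Low(2011)]{cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

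\bibitem[Chatterjee et~al.(2025)]{chatterjee} S.~Chatterjee, P.~Diaconis and S.~Holmes. Estimating the size of a set using cascading exclusion. arXiv:2508.05901, 2025.

\bibitem[del Amo et~al.(2024)]{delamo} I.~del Amo, G.~Datseris and M.~Holland. Limitations of the generalized Pareto distribution-based estimators for the local dimension. arXiv:2411.14297, 2024.

\bibitem[Efron and Thisted(1976)]{efron} B.~Efron and R.~Thisted. Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika}, 63:435--447, 1976.

\bibitem[Eriksson(2026)]{eriksson} E.~Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

\bibitem[Feldman et~al.(2026)]{feldman} V.~Feldman, S.~Kale, V.~Raman, K.~Talwar and A.~Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

\bibitem[Good and Toulmin(1956)]{good} I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43:45--63, 1956.

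\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[Maurer(2022)]{maurer} A.~Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

\bibitem[Nakul et~al.(2026)]{nakul} M.~Nakul, V.~Muthukumar and A.~Pananjady. Next-token functional estimation. arXiv:2609.19529, 2026.

\bibitem[Orlitsky et~al.(2016)]{orlitsky} A.~Orlitsky, A.~T. Suresh and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA}, 113:13283--13288, 2016.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Radovanovi\'c et~al.(2010)]{radovanovic} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c. Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11:2487--2531, 2010.

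\bibitem[Rankin(1955)]{rankin} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2:139--144, 1955.

\bibitem[Snapp and Venkatesh(1998)]{snapp} R.~R. Snapp and S.~S. Venkatesh. Asymptotic expansions of the $k$ nearest neighbor risk. \emph{Ann. Statist.}, 26:850--878, 1998.

\bibitem[Stone(1977)]{stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem[Valiant and Valiant(2011)]{valiant} G.~Valiant and P.~Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{Proc. 43rd ACM Symposium on Theory of Computing}, 685--694, 2011.

\bibitem[Vignotto and Engelke(2018)]{vignotto} E.~Vignotto and S.~Engelke. Extreme value theory for open set classification -- GPD and GEV classifiers. arXiv:1808.09902, 2018.

\bibitem[Wu and Yang(2019)]{wuyang} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883, 2019.

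\end{thebibliography}

\end{document}
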